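# Sharpness of Deep Polynomial Networks from a Single Line in Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Crăciun and Ghoshdastidar [2026] proved a lower bound on the largest Hessian eigenvalue at every interpolating minimum of a deep polynomial network. We give a short, elementary proof of their theorem, with the same hypotheses and constants. For any input, we exhibit a line in parameter space along which the output is a fixed vector times a product of linear factors. The theorem follows by applying the AM–GM inequality to the derivative of this one-variable polynomial. No Jacobian of the network is computed. The argument also removes the coherence term from the computable form of the bound. Finally, we show that the architecture constant is optimal for every depth, degree and choice of widths.

## 1 Introduction

The curvature of the loss at a minimum limits the step-sizes with which an optimizer can settle there. The relevant quantity is the *sharpness*, the largest Hessian eigenvalue $\lambda_{\max}$. A minimum is linearly stable for gradient descent with step-size $\eta$ only if $\lambda_{\max}\le 2/\eta$ [Wu et al., 2018]. A lower bound valid at all minima is therefore a ceiling on the step-size.

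**Lower bound on the sharpness.** Mulayoff and Michaeli [2020] obtained such a bound for deep linear networks. Crăciun and Ghoshdastidar [2026, Theorem 3] obtained one for the activation $z\mapsto z^r$ at any depth, which we restate as Theorem 2. Their proof computes the differential of the parametrization map, rewrites it through backpropagated Jacobians, and estimates its adjoint layer by layer.

To bound a largest eigenvalue from below, one good direction is enough. We choose a direction that rescales each hidden vector of one input without rotating it. Along this direction the network acts on that input like a network of width one, and its output can be written down exactly. This proves Theorem 2, and it also gives the following computable bound.

**Theorem 1 (Computable bound without coherence).** *Consider a polynomial network of depth $h\ge1$, activation degree $r\ge1$ and arbitrary widths. At any interpolating minimum $\theta^*$ of the mean squared error $L$ on data $(x_j,y_j)_{j=1}^N$,*

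$$\lambda_{\max}\big(\nabla^2L(\theta^*)\big)\ \ge\ \frac2N\cdot\kappa r^{\rho/\kappa}\delta\cdot\max_{j:\,x_j\ne0}\ \|x_j\|^{2m}\left(\frac{\|y_j\|^2}{\|x_j\|^{2m}}\right)^{\frac{\kappa-1}{\kappa}}.$$

Here $m=r^{h-1}$, and $\kappa,\rho,\delta$ are the architecture constants recalled in Section 2.

**Direct implications.** Theorem 1 of Crăciun and Ghoshdastidar [2026] follows at once. It has $\min_i\|x_i\|^{2m}-(N-1)\mu^m$ in place of our leading factor $\|x_j\|^{2m}$, where $\mu=\max_{i\ne k}|\langle x_i,x_k\rangle|$ is the coherence. That quantity is never larger than ours and can be negative. For unit inputs we also get twice the bound of their random-design Corollary 4, with no randomness and no condition on the dimension.

The contributions are:

- **A short proof.** Appendices A and B prove both forms of the bound from first principles.
- **An exact factorization.** Proposition 3 replaces all differential calculus of the network.
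- **Optimality of the constant.** The bound is attained for every architecture (Proposition 4). This supplement is not used in the proof of the bound.

Theorem 2 and its constants are due to Crăciun and Ghoshdastidar, and theirs is the only earlier proof we know. We work in their setting of bias-free networks and quadratic loss.

Section 2 states the results, Section 3 compares the argument with earlier ones, and Section 4 concludes.

## 2 Main Results

**Notation and Setting.** Fix integers $h,r\ge1$ and widths $d_0,\dots,d_h\ge1$. Let $\sigma$ raise each coordinate of a vector to the power $r$. For $\theta=(W_1,\dots,W_h)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, put

$$p_\theta(x)=W_h\,\sigma\big(W_{h-1}\cdots\sigma(W_1x)\cdots\big),\qquad L(\theta)=\frac1N\sum_{j=1}^N\|p_\theta(x_j)-y_j\|^2 .$$

Vector norms are Euclidean, and $\|\theta\|^2=\sum_i\|W_i\|_F^2$. An interpolating minimum is a point with $L(\theta^*)=0$. Each coordinate of $p_\theta(x)$ is a homogeneous polynomial of degree $m=r^{h-1}$ in $x$.

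With $w_i=r^{h-i}$, the architecture constants are

$$\kappa=\sum_{i=1}^hw_i,\qquad \rho=\sum_{i=1}^{h-1}i\,r^i,\qquad \delta=\prod_{i=1}^{h-1}d_i^{\frac{1-r}{r}\cdot\frac{w_i}{\kappa}}.$$

We use the last two in the form

$$r^\rho=\prod_{i=1}^hw_i^{w_i},\qquad \delta^\kappa=\prod_{i=2}^h\big(d_{i-1}^{\,1-r}\big)^{w_i}.\tag{1}$$

Let $X$ have columns $x_j$ and let $P$ have columns $x_j^{\otimes m}$. The Gram matrix $G=P^\top P$ has entries $\langle x_j,x_k\rangle^m$, so it is the entrywise power $(X^\top X)^{\circ m}$. We assume $X\ne0$, so that its smallest positive eigenvalue $\lambda^+_{\min}(G)$ exists. We use the convention $0^0=1$, which matters only for $h=1$.

### 2.1 Sharpness Lower Bound

**Theorem 2 (Crăciun and Ghoshdastidar [2026, Theorem 3]).** *Let $\mathcal X=\{x\in\mathbb R^{d_0}:x^{\otimes m}\in\operatorname{range}P\}$. At every interpolating minimum $\theta^*$,*

$$\lambda_{\max}\big(\nabla^2L(\theta^*)\big)\ \ge\ \frac2N\,\lambda^+_{\min}\big((X^\top X)^{\circ m}\big)\cdot\kappa r^{\rho/\kappa}\delta\cdot\sup_{\substack{\|u\|=\|x\|=1\\ x\in\mathcal X}}|\langle u,p_{\theta^*}(x)\rangle|^{2\frac{\kappa-1}{\kappa}}.$$

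Appendix B shows that, whenever $\|x\|=1$ and $x^{\otimes m}=Pc$ with $c\in\mathbb R^N$,

$$\lambda_{\max}\big(\nabla^2L(\theta^*)\big)\ \ge\ \frac{2}{N\|c\|^2}\cdot\kappa r^{\rho/\kappa}\delta\cdot\|p_{\theta^*}(x)\|^{2\frac{\kappa-1}{\kappa}}.\tag{2}$$

Theorems 1 and 2 correspond to two choices of $c$.

**The linear case.** Let $r=1$, let $\Sigma=XX^\top/N$ be positive definite, and let $y_j=Mx_j$. Optimizing (2) over $x$ and $c$ gives the lower bound

$$2h\max_{\|\xi\|=1}\|\Sigma^{1/2}\xi\|^{2/h}\,\|M\Sigma^{1/2}\xi\|^{2(h-1)/h}.$$

Fang et al. [2026, Theorem 1] show that this is exactly the least sharpness of a global minimum when $h\ge2$, $M\ne0$ and all hidden widths are at least $\operatorname{rank}M$.

### 2.2 Factorization of the Network Along a Line

**Proposition 3 (Factorization).** *For any parameters $\theta$ and any unit input $x$, there are a direction $U$ in parameter space, a unit vector $v$, and numbers $g_i\ge0$, $s_i>0$ such that*

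$$p_{\theta+tU}(x)=q(t)\,v\quad\text{for all }t\in\mathbb R,\qquad q(t)=\prod_{i=1}^h(g_i+ts_i)^{w_i},\tag{3}$$

*and*

$$\|U\|^2=\kappa,\qquad \prod_{i=1}^hs_i^{2w_i}\ge r^\rho\delta^\kappa .$$

This explains the constants. The polynomial $q$ has degree $\kappa$, and $r^\rho\delta^\kappa$ bounds the square of its leading coefficient from below. Its constant term is $\|p_\theta(x)\|$. Since its roots are real and nonpositive, AM–GM bounds its linear coefficient from below in terms of these two coefficients.

**Proposition 4 (Optimality).** *Fix any $h$, $r$ and widths, and let the data be a single pair $(x,y)$ with $\|x\|=1$ and $y\ne0$. Then some interpolating minimum gives equality in Theorems 1 and 2.*

## 3 Related work

**The original proof.** We share three ingredients with Crăciun and Ghoshdastidar [2026]: AM–GM with weights $r^{h-i}$, the comparison of the $\ell_2$ and $\ell_{2r}$ norms, and the linearity of the network in $x^{\otimes m}$, with its Gram matrix $G$. The difference lies in how the problem is reduced to these scalar inequalities (Table 1).

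Their proof can be shortened by replacing its tensor calculus with the ordinary chain rule. It would then still need the backward pass, an Euler-type identity linking that pass to the forward pass, a Cauchy–Schwarz estimate in every hidden layer, and a regrouping of adjacent layers. The identity (3) makes all four unnecessary.

| Task | Crăciun and Ghoshdastidar [2026] | This paper |
|---|---|---|
| Differentiate the network | Khatri–Rao differential and backpropagated Jacobians (Theorem 5, Lemmas 6–9) | Derivative of the scalar polynomial $q$ |
| Relate the derivative to the output | Adjoint, propagation identity, layerwise Cauchy–Schwarz, regrouping (Proposition 10) | Read off from (3) |
| Produce the constants | AM–GM and norm comparison | The same |
| Bring in the data | Gauss–Newton form and column-space projection (Lemmas 11–13) | Cauchy–Schwarz, Taylor's formula and a Rayleigh quotient |
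| Obtain a computable bound | Gershgorin's theorem | A vector $c$ with one nonzero entry |

Table 1: The steps of the two proofs.

**Sharpness of deep linear networks.** The use of AM–GM across layers goes back at least to Mulayoff and Michaeli [2020]. The closest precedent for our strategy is Marion and Chizat [2024, Theorem 2], who avoid tensor algebra for linear networks with one output by exhibiting a direction of large curvature.

Directions that have rank one in each layer are also known in the linear theory. The top eigenvector found by Mulayoff and Michaeli has this form. Xu et al. [2026, Appendix A.5] use such a direction, and to our recollection so does the appendix of Marion and Chizat. Fang et al. [2026, Theorem 4] bound the sharpness through the layer gains on one input, which are the linear counterparts of our $g_i$. What we add is that a suitably normalized rank-one direction passes exactly through the nonlinearity and yields the optimal constant.

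**Homogeneous networks.** Scaling whole weight matrices gives lower bounds on gradients [Zhang et al., 2019] and on sharpness [Yang and Ziyin, 2025, Section 5.1]. These bounds weaken as the weights grow, whereas our direction has norm $\sqrt\kappa$ at every $\theta$. For two-layer homogeneous networks on Gaussian data, Vardhan et al. [2026] bound the Hessian trace from below with the same width exponent as in $\delta$.

## 4 Discussion and Conclusion

The sharpness bound for deep polynomial networks reduces to an inequality between three coefficients of a real-rooted polynomial. By Proposition 4, the factor $\kappa r^{\rho/\kappa}\delta$ cannot be replaced by any larger function of the architecture alone. That proposition concerns one data point. For $r\ge2$ and a general dataset, we do not determine the sharpness of the flattest minimum.

## A Proof of the Factorization

*Proof of Proposition 3.* Run the network on $x$, normalizing before each activation. That is, set $a_1=x$ and define successively

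$$W_ia_i=g_iv_i\quad\text{with } g_i\ge0,\ \|v_i\|=1,\qquad a_{i+1}=\sigma(v_i).$$

If $W_ia_i=0$, let $v_i$ be any unit vector. By convexity of $z\mapsto z^r$ on $[0,\infty)$,

$$\|a_{i+1}\|^2=\sum_{k=1}^{d_i}\big(v_{i,k}^2\big)^r\ \ge\ d_i^{\,1-r}.\tag{4}$$

Put

$$U_i=\sqrt{w_i}\;\frac{v_ia_i^\top}{\|a_i\|},\qquad s_i=\sqrt{w_i}\,\|a_i\|.$$

Then $\|U\|^2=\sum_iw_i=\kappa$. Since $\|a_1\|=1$, (1) and (4) give $\prod_is_i^{2w_i}\ge r^\rho\delta^\kappa$.

For all real $t$ and $\alpha$,

$$(W_i+tU_i)\,a_i=(g_i+ts_i)\,v_i,\qquad \sigma(\alpha v_i)=\alpha^ra_{i+1}.$$

By induction on $k$, the $k$-th linear layer of the network $\theta+tU$ therefore outputs $\prod_{i\le k}(g_i+ts_i)^{r^{k-i}}\,v_k$ on the input $x$. The case $k=h$ is (3), with $v=v_h$. □

## B Proof of the Sharpness Lower Bound

*Proof of Theorems 1 and 2.* Write $\lambda=\lambda_{\max}(\nabla^2L(\theta^*))$. Let $\|x\|=1$ and $x^{\otimes m}=Pc$. Take $U$ and $q$ from Proposition 3, applied to $\theta^*$ and $x$.

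*Step 1: the slope from above.* A homogeneous polynomial of degree $m$ is a linear function of $x^{\otimes m}$. Hence $p_\theta(x)=\sum_jc_j\,p_\theta(x_j)$ for every $\theta$, and Cauchy–Schwarz gives

$$\|p_\theta(x)-p_{\theta^*}(x)\|^2=\Big\|\sum_jc_j\big(p_\theta(x_j)-y_j\big)\Big\|^2\le N\|c\|^2L(\theta).$$

Put $\theta=\theta^*+tU$. The left side is $(q(t)-q(0))^2$. Both $L$ and $\nabla L$ vanish at $\theta^*$, and $\|U\|^2=\kappa$, so $L(\theta)\le\frac12\lambda\kappa t^2+O(|t|^3)$. Dividing by $t^2$ and letting $t\to0$ yields

$$q'(0)^2\le\tfrac12N\|c\|^2\kappa\lambda.\tag{5}$$

*Step 2: the slope from below.* If all $g_i>0$, then AM–GM with weights $w_i/\kappa$ gives

$$q'(0)=q(0)\sum_{i}w_i\frac{s_i}{g_i}\ \ge\ \kappa\,q(0)\prod_i\Big(\frac{s_i}{g_i}\Big)^{w_i/\kappa}=\kappa\,q(0)^{\frac{\kappa-1}{\kappa}}\prod_is_i^{w_i/\kappa}.$$

For fixed $s_i$, the first and last expressions are continuous in $(g_1,\dots,g_h)\in[0,\infty)^h$, so the inequality between them also holds when some $g_i=0$. Squaring and using Proposition 3,

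$$q'(0)^2\ge\kappa^2\,r^{\rho/\kappa}\delta\;\|p_{\theta^*}(x)\|^{2\frac{\kappa-1}{\kappa}}.$$

Together with (5), this proves (2).

*Step 3: the choice of $c$.* Given a unit $x\in\mathcal X$, choose the solution $c$ of $Pc=x^{\otimes m}$ that is orthogonal to $\ker P=\ker G$. Then

$$1=\|Pc\|^2=c^\top Gc\ge\lambda_{\min}^+(G)\,\|c\|^2 .$$

Since $\|p_{\theta^*}(x)\|\ge|\langle u,p_{\theta^*}(x)\rangle|$ for every unit $u$, (2) gives Theorem 2.

For Theorem 1, take $x=x_j/\|x_j\|$ and let $c$ have the single nonzero entry $c_j=\|x_j\|^{-m}$. Then $p_{\theta^*}(x)=y_j/\|x_j\|^m$, and (2) is the claimed bound for the index $j$. □

## C Optimality of the Architecture Factor

*Proof of Proposition 4.* Let $v_0=x$, $v_h=y/\|y\|$, and $v_i=d_i^{-1/2}(1,\dots,1)^\top$ for $0<i<h$. Define $\theta^*$ by

$$W_i=\tau\sqrt{w_i}\;v_iv_{i-1}^\top,\qquad\text{where }\tau>0\text{ and }\tau^{2\kappa}r^\rho\delta^\kappa=\|y\|^2 .$$

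*Step 1: interpolation.* The construction of Appendix A returns these same $v_i$, with $a_i=\|a_i\|v_{i-1}$ and $g_i=\tau s_i$. Equality holds in (4) for $i<h$. Hence $p_{\theta^*}(x)=\tau^\kappa(r^\rho\delta^\kappa)^{1/2}v_h=y$.

*Step 2: perturbing one layer.* Replace $W_i$ by $W_i+tV_i$, with $V_i$ arbitrary. Up to a fixed scalar, the output of that layer changes from $g_iv_i$ to $g_iv_i+tV_ia_i$. For $i=h$, the derivative of the network output at $t=0$ is therefore $\|y\|V_ha_h/g_h$.

For $i<h$, the later layers depend on the output $z$ of layer $i$ only through $\sum_kz_k^r$. At a multiple of $v_i$, the derivative of this sum vanishes on $v_i^\perp$. Along $v_i$, the network output is homogeneous of degree $w_i$ in $z$. So the derivative of the network output is $w_i\langle v_i,V_ia_i\rangle\,y/g_i$.

In both cases the norm of the derivative is at most

$$\frac{w_i\|a_i\|}{g_i}\,\|V_i\|_F\,\|y\|=\frac{\sqrt{w_i}}{\tau}\,\|V_i\|_F\,\|y\|.$$

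*Step 3: assembly.* Let $V=(V_1,\dots,V_h)$ have norm one. Then $\sum_i\sqrt{w_i}\,\|V_i\|_F\le\sqrt\kappa$, so $L(\theta^*+tV)\le\kappa\|y\|^2\tau^{-2}t^2+O(|t|^3)$. Consequently

$$\lambda_{\max}\big(\nabla^2L(\theta^*)\big)\le\frac{2\kappa\|y\|^2}{\tau^2}=2\,\kappa r^{\rho/\kappa}\delta\,\|y\|^{2\frac{\kappa-1}{\kappa}}.$$

Here $N=1$, $G=1$ and $x\in\mathcal X$, so the lower bounds of Theorems 1 and 2 are both at least this value. Both are therefore equalities. □
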